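\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\NP}{\mathbf{NP}}
\newcommand{\Poly}{\mathbf{P}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}

\title{Tight inapproximability of ordered Boolean matrix factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordered Boolean matrix factorization reorders a binary matrix and summarizes it with $k$ contiguous tiles. Tatti and Miettinen proved that it is $\NP$-complete to decide whether this can be done without error. Their result leaves room for an efficient algorithm that spends some extra tiles. We show that even a nearly quadratic increase does not help. For every small $\varepsilon>0$, it is $\NP$-hard to distinguish $n\times n$ matrices that are described exactly by $n^{1+\varepsilon}$ tiles from those on which any $n^{2-\varepsilon}$ tiles make more than $n^{2-\varepsilon}$ errors. All three exponents are optimal. In particular, the number of tiles cannot be approximated within $n^{1-\varepsilon}$ unless $\Poly=\NP$, while ratio $n$ is easy. The same gap holds for cyclic and symmetric factorizations.

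We also study errors that are a constant fraction of the matrix. For some constant $c>0$, reaching error $cn^2$ with $(1+c)k$ tiles is $\NP$-hard, even when $k$ tiles give zero error. In contrast, for every fixed $\delta>0$ we reach error $\delta n^2$ on such matrices with $k\operatorname{polylog}k$ tiles in quasi-polynomial time.
\end{abstract}

\section{Introduction}

A Boolean matrix factorization describes binary data as a union of all-ones submatrices. Such a description is much easier to read if the rows and columns can be arranged so that every submatrix is a contiguous tile. For an adjacency matrix, the tiles then become ribbons in a drawing of the graph. With this motivation, Tatti and Miettinen~\cite{tm} introduced \emph{ordered Boolean matrix factorization}, which asks for the two orders and the $k$ tiles with the fewest errors.

Their main hardness result is that testing for zero error is $\NP$-complete. Hence the error has no multiplicative approximation when exactly $k$ tiles are used. The result depends on keeping $k$ almost fixed: for a connected graph, the matrix of their reduction from Hamiltonian path has an obvious exact factorization with $3k/2$ tiles. A user may well accept $3k/2$ or $k\log n$ tiles, and a few errors as well. So how many tiles does an efficient algorithm really need?

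In this paper we show that the answer is $k^{2-o(1)}$. If an $n\times m$ matrix is described exactly by $k$ tiles, then merging identical rows and columns gives an exact description with $2k^2$ tiles. We prove that finding one with $k^{2-\varepsilon}$ tiles is $\NP$-hard, even if we allow $nm/k^{\varepsilon}$ errors and let the tiles wrap around. The difficulty comes from the ordering: our matrices have small unconstrained factorizations, and these can be given to the algorithm.

We then ask whether the error bound can be raised to a constant fraction of the matrix. It can if the algorithm has only $(1+c)k$ tiles, for a small constant $c$. With $k^{2-\varepsilon}$ tiles it cannot, unless $\NP$ has subexponential algorithms. To show this we give a quasi-polynomial algorithm that reaches any constant error rate with a nearly linear number of tiles.

Section~\ref{sec:prel} defines the problems and states the hardness results. The main reduction is described in Section~\ref{sec:red}, the algorithm in Section~\ref{sec:alg}, and the symmetric case in Section~\ref{sec:sym}. We review related work in Section~\ref{sec:rel} and close with open questions in Section~\ref{sec:con}. The proofs are collected in Appendix~\ref{sec:proofs}.

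\section{Preliminary notation and main results}
\label{sec:prel}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$. Let $D$ be a binary $n\times m$ matrix. A \emph{factorization of size $k$} is a pair of binary matrices $X$ and $Y$, of sizes $k\times n$ and $k\times m$. It represents the Boolean product $Z=X^T\circ Y$, where $Z_{ij}=\bigvee_\ell X_{\ell i}Y_{\ell j}$. Its \emph{error} is $\|D-Z\|_F^2$, the number of entries in which $D$ and $Z$ differ. It is \emph{exact} if the error is zero.

As in~\cite{tm}, a binary matrix is \emph{unimodal} if some order of its columns turns the 1s of every row into an interval. It is \emph{cyclic} if the same holds for intervals that may wrap around. A factorization is unimodal, or cyclic, if both factors are. Note that unimodal factorizations are cyclic.

Once the rows and the columns of $D$ are ordered, a \emph{tile} is a product $I\times J$ of two intervals. Its \emph{corners} are the at most four entries formed by an end of $I$ and an end of $J$. A unimodal factorization of size $k$ amounts to two orders and $k$ tiles. In a cyclic factorization the tiles may wrap around, and each is a union of at most four ordinary tiles. The orders can be recovered from the factors in polynomial time~\cite{bl}, so we present factorizations by their orders and tiles. Restricting a tile to a submatrix, with the induced orders, gives a tile or the empty set, and likewise for cyclic tiles.

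\subsection{Problem definitions and hardness}

We study the following problems of Tatti and Miettinen.

\begin{problem}[\textsc{obmf} and \textsc{cobmf}]
For a binary matrix $D$ and an integer $k$, minimize the error over the unimodal (\textsc{obmf}) or cyclic (\textsc{cobmf}) factorizations of size $k$.
\end{problem}

The \emph{ordered rank} of $D$ is the least size of an exact unimodal factorization. Our main result covers both problems at once.

\begin{theorem}
\label{thm:main}
Fix $0<\varepsilon<1/2$. Given a binary $n\times n$ matrix $D$, it is $\NP$-hard to distinguish between the following cases.
\begin{enumerate}
\item[(a)] $D$ has an exact unimodal factorization of size at most $n^{1+\varepsilon}$.
\item[(b)] Every cyclic factorization of size at most $n^{2-\varepsilon}$ has error greater than $n^{2-\varepsilon}$.
\end{enumerate}
This holds even if the input includes an exact unconstrained factorization of size at most $n^\varepsilon$, and the factorization in (a) must use the given column order.
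\end{theorem}

For approximation algorithms, the theorem has the following consequences.

\begin{corollary}
\label{cor:main}
Fix $0<\varepsilon<1$ and assume $\Poly\ne\NP$. No polynomial-time algorithm approximates the ordered rank of $n\times n$ matrices within $n^{1-\varepsilon}$. Moreover, no polynomial-time algorithm, given $k$ and an $n\times n$ matrix of ordered rank at most $k$, always finds a cyclic factorization of size at most $k^{2-\varepsilon}$ and error at most $n^2/k^\varepsilon$. The latter holds even if $k\le n^\varepsilon$.
\end{corollary}

These bounds are matched by a very simple algorithm.

\begin{proposition}
\label{prop:easy}
If an $n\times m$ matrix has an exact cyclic factorization of size $k$, then an exact unimodal factorization of size at most $k\min(n,m,2k)$ can be found in $O(nm)$ time.
\end{proposition}

Thus the exponent $1$ in (a) cannot be lowered while keeping (b) for all $\varepsilon$, unless $\Poly=\NP$. The two exponents in (b) cannot be raised, since the matrix has only $n^2$ entries.

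If only a few extra tiles are allowed, we can remove the $\varepsilon$ from the error bound.

\begin{theorem}
\label{thm:const}
There is a constant $c>0$ such that, unless $\Poly=\NP$, no polynomial-time algorithm, given $k$ and an $n\times n$ matrix of ordered rank at most $k$, always finds a cyclic factorization of size at most $(1+c)k$ and error at most $cn^2$.
\end{theorem}

\section{Constructing hard matrices}
\label{sec:red}

In this section we describe the reduction behind Theorem~\ref{thm:main}. It relies on the fact that tiles may overlap. Many 1s of our matrix are covered cheaply by horizontal tiles, and vertical tiles can pass through these 1s freely. Whether the remaining 1s have a small cover by vertical tiles is then a coloring problem.

\subsection{Expressing colorings with matrices}

We write $\chi(G)$ for the chromatic number and $\alpha(G)$ for the independence number of a graph $G$. Our starting point is the following result; see also~\cite[Theorem~2.5]{cgknt} for this formulation.

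\begin{theorem}[Feige and Kilian~\cite{fk}, Zuckerman~\cite{zu}]
\label{thm:fkz}
For every fixed $0<\gamma<1/2$, it is $\NP$-hard to distinguish $N$-vertex graphs with $\chi(G)\le N^\gamma$ from those with $\alpha(G)\le N^\gamma$.
\end{theorem}

Fix an integer $d\ge3$ with $5/(d+1)\le\varepsilon$, and let $G=(V,E)$ be an instance for $\gamma=1/d$. Define
\[
L=N^d,\qquad M=d^2N,\qquad n=L^{d+1}.
\]
We may assume that $N$ is large in terms of $d$. In particular, $2M\le L$.

Let $P=V^{d^2}$, so that $|P|=L^d$. Two tuples $x,x'\in P$ \emph{conflict} if $x_ix'_i\in E$ for some $i$. For each of the $M$ pairs $j=(i,v)\in[d^2]\times V$, define the disjoint sets
\[
A_j=\{x\in P: x_i=v\},\qquad B_j=\{x\in P: x_iv\in E\}.
\]
Then $x$ and $x'$ conflict if and only if $x\in A_j$ and $x'\in B_j$ for some $j$.

The rows of $D$ are the $n$ pairs $(x,\ell)\in P\times[L]$. The columns are the pairs $(j,S)$, where $S$ is a $d$-element subset of $[L]$. The entries are
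\begin{equation}
\label{eq:D}
D_{(x,\ell),(j,S)}=
\begin{cases}
0&\text{if }x\in B_j,\\
0&\text{if }x\in A_j\text{ and }\ell\notin S,\\
1&\text{otherwise.}
\end{cases}
\end{equation}
There are $M\binom Ld\le n$ columns. We list those with the same $j$ consecutively, and append zero columns to make $D$ square.

A good coloring of $G$ gives a small factorization.

\begin{lemma}
\label{lem:yes}
If $\chi(G)\le N^{1/d}$, then $D$ has an exact unimodal factorization of size at most $nL$ that uses the given column order.
\end{lemma}

\subsection{Counting corners}

For the converse we need a lower bound that holds for all orders and tolerates errors. Given the two orders, a \emph{witness} is a product of two intervals that contains entries $(p,q)$, $(p',q)$, and $(p,q')$ with
\[
D_{pq}=1,\qquad D_{p'q}=D_{pq'}=0.
\]
Every witness costs either a corner or an error.

\begin{lemma}
\label{lem:corner}
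If $D$ has $w$ pairwise disjoint witnesses and $Z$ is a union of $s$ tiles, under the same orders, then $4s+\|D-Z\|_F^2\ge w$.
\end{lemma}

If $G$ has no large independent set, then conflicting rows are close to each other throughout any row order. This provides the zero at $(p',q)$. The sets $S$ provide the zero at $(p,q')$, however the columns are ordered.

\begin{lemma}
\label{lem:no}
If $\alpha(G)\le N^{1/d}$, then under any row and column orders $D$ has more than $33n^{2-\varepsilon}$ pairwise disjoint witnesses.
\end{lemma}

\section{Recursive greedy algorithm}
\label{sec:alg}

The quadratic barrier disappears if we accept a larger error and more time.

\begin{theorem}
\label{thm:alg}
Let $D$ be an $n\times m$ matrix with an exact cyclic factorization of size $k$, where $1\le k\le nm$, and let $0<\delta\le1/2$. Given $D$, $k$, and $\delta$, Algorithm~\ref{alg:main} deterministically finds a unimodal factorization with error at most $\delta nm$ and size $O(k\delta^{-1}\log^6(k/\delta))$. It runs in time $\exp(O(\delta^{-4}\log^6(nm/\delta)))$.
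\end{theorem}

It follows that some polynomial loss in the error bound of Theorem~\ref{thm:main} is necessary.

\begin{corollary}
\label{cor:tight}
Suppose that, for some fixed $\varepsilon$, Theorem~\ref{thm:main} remains true when the error bound in (b) is replaced by $n^{2-o(1)}$. Then, for every $\eta>0$, every problem in $\NP$ can be solved in time $\exp(O(N^\eta))$ on inputs of length $N$.
\end{corollary}

\subsection{Expressing tiles with samples}

Set $\theta=\delta/6$, let $t$ be the least positive integer with $2^t\ge64k(t+1)/\theta$, and set
\[
r=\lceil t/\theta\rceil,\qquad \rho=\lceil(t+1)\ln(1/\theta)\rceil.
\]

Instead of searching for orders, we search for short labels. A \emph{row label} is a word $\sigma=(S_1,\dots,S_t)$ whose letters are $r$-tuples of rows. The letter $S_i$ is meant to be a sample from an interval of about $n/2^i$ rows in the unknown order. A \emph{column label} $\tau=(T_1,\dots,T_t)$ is defined in the same way. Let $h(\sigma,\tau)=1$ if $D$ has only 1s on $S_i\times T_{t+1-i}$ for some $i\in[t]$, and let $h(\sigma,\tau)=0$ otherwise.

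A \emph{labeling} assigns a word to each element of a set. For a labeling $a$ of the rows and $b$ of the columns, let $\err(a,b)$ be the fraction of entries $(x,y)$ with $h(a(x),b(y))\ne D_{xy}$. A labeling has \emph{width} $\rho$ if, for every $i$, its words have at most $\rho2^i$ different prefixes of length $i$. It is \emph{binary} if every prefix of its words, including the empty one, is continued by at most two different letters.

The next two lemmata translate between labelings and factorizations.

\begin{lemma}
\label{lem:sort}
If $a$ and $b$ have width $\rho$, then sorting the rows and columns lexicographically by label turns the matrix $(h(a(x),b(y)))_{x,y}$ into a union of at most $t\rho^22^{t+1}$ tiles.
\end{lemma}

\begin{lemma}
\label{lem:exist}
If $D$ has an exact cyclic factorization of size $k$, then there are binary labelings $a^*$ and $b^*$ with $\err(a^*,b^*)\le2\theta$.
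\end{lemma}

\subsection{Finding the labels}

If one side is fixed, the other can be labeled almost optimally with the recursive greedy method of Chekuri and P\'al~\cite{cp}.

\begin{lemma}
\label{lem:select}
Let $U$ and $\Sigma$ be finite sets and let $c\colon U\times\Sigma^t\to[0,1]$. Define the cost of a labeling $a\colon U\to\Sigma^t$ as the average of $c(u,a(u))$. There is a procedure $\textsc{Select}(c)$ that returns a labeling of width $\rho$ whose cost exceeds that of the best binary labeling by at most $\theta$. Its running time is polynomial in $|U|$, $(2|\Sigma|)^t$, and $\rho$.
\end{lemma}

Initially neither side is known, so we try all ways of labeling a small sample of columns. The sample size is $q=\lceil\ln(4n^{rt+1})/(2\theta^2)\rceil$.

\begin{algorithm}[ht]
\caption{Factorization with error at most $\delta nm$.}
\label{alg:main}
\ForEach{sequence $(y_1,\tau_1),\dots,(y_q,\tau_q)$ of columns and column labels}{
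$c_1(x,\sigma)\leftarrow$ fraction of $i\in[q]$ with $h(\sigma,\tau_i)\ne D_{xy_i}$, for all $x,\sigma$\;
$a\leftarrow\textsc{Select}(c_1)$\;
$c_2(y,\tau)\leftarrow$ fraction of rows $x$ with $h(a(x),\tau)\ne D_{xy}$, for all $y,\tau$\;
$b\leftarrow\textsc{Select}(c_2)$\;
}
\Return the tiles of Lemma~\ref{lem:sort} for the pair with the least $\err(a,b)$\;
\end{algorithm}

\section{Symmetric decomposition}
\label{sec:sym}

For drawing undirected graphs, Tatti and Miettinen approximate a symmetric matrix by $(X^T\circ Y)\lor(Y^T\circ X)$. Such a \emph{symmetric factorization} is unimodal, or cyclic, if the stacked matrix $[X;Y]$ is. Its size, the number of rows of $X$, is the number of ribbons in a linear or circular layout. Our gap carries over to this setting.

\begin{theorem}
\label{thm:sym}
Fix $0<\varepsilon<1/2$. Given the adjacency matrix of a bipartite graph with $n$ vertices, it is $\NP$-hard to distinguish between cases (a) and (b) of Theorem~\ref{thm:main}, both stated for symmetric factorizations. On the other hand, if a symmetric $n\times n$ matrix has an exact symmetric cyclic factorization of size $k$, then an exact symmetric unimodal one of size at most $2k\min(n,4k)$ can be found in $O(n^2)$ time.
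\end{theorem}

\section{Related work}
\label{sec:rel}

\emph{Ordered factorization} was introduced in~\cite{tm}, which is the work closest to ours. Besides the hardness of the zero-error problem, it shows hardness for $k=1$ and develops a heuristic based on pq-trees. Marette et al.~\cite{mmn} study how to order a matrix for displaying a factorization that is already given. We know of no earlier polynomial hardness factor for the ordered rank.

\emph{Unconstrained Boolean factorization} has approximation schemes when the size is fixed~\cite{ban,fomin}. Chalermsook et al.~\cite{chhk} proved that the Boolean rank is hard to approximate within $n^{1-\varepsilon}$, also by a reduction from coloring. Their gap does not transfer to our problem. The Boolean rank never exceeds $n$, whereas the ordered rank is at least $n/2$ as soon as the rows are distinct.

\emph{Covering with rectangles} is the case where both orders are fixed. It has a logarithmic approximation through set cover; see~\cite{kr} for a better ratio. If instead every tile must lie within one column, we obtain \emph{consecutive block minimization}, which reduces to the metric traveling salesman problem and is $1.5$-approximable~\cite{hl}.

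Several of our \emph{techniques} have earlier sources. Merging partially specified rows has long been known to encode coloring~\cite{pf}, and taking a graph power before applying a reduction is a method developed by Chalermsook et al.~\cite{cln}. Theorem~\ref{thm:const} follows Trevisan's idea~\cite{tr} of embedding bounded-degree traveling salesman instances in Hamming space. The algorithm combines exhaustive sampling~\cite{akk}, recursive greedy search~\cite{cp}, and the dyadic boxes of equal area familiar from discrepancy theory~\cite{ro}.

\section{Conclusions}
\label{sec:con}

We determined the polynomial-time approximability of the ordered rank up to a factor $n^\varepsilon$. In the worst case, merging identical rows and columns is essentially the best we can do. This remains so for cyclic and symmetric factorizations, and when a fraction $k^{-\varepsilon}$ of the entries may be wrong. When a constant fraction may be wrong, a nearly linear number of tiles can be found in quasi-polynomial time.

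Our algorithm is not meant to be practical, and it leaves two questions open. Can its running time be made polynomial for constant $\delta$? And can a similar additive guarantee be obtained for noisy matrices, where the optimal error is not zero?

\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{The main gap}

\begin{proof}[Proof of Lemma~\ref{lem:yes}]
Take a proper coloring of $G$ with at most $N^{1/d}$ colors, and color each tuple of $P$ by the sequence of the colors of its coordinates. This uses at most $(N^{1/d})^{d^2}=L$ colors, and no color class contains a conflict. Order the rows so that $C\times\{\ell\}$ is an interval for every color class $C$ and every $\ell\in[L]$.

We use two kinds of tiles. First, for each row $(x,\ell)$ and each $j$ with $x\notin A_j\cup B_j$, take the tile formed by this row and all the columns $(j,S)$. By Eq.~\eqref{eq:D} it contains only 1s. There are at most $nM$ such tiles.

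Second, for each column $(j,S)$, each $\ell\in S$, and each color class $C$ that meets $A_j$, take the tile formed by this column and the rows $C\times\{\ell\}$. Since $C$ meets $A_j$ and has no conflict, it avoids $B_j$. Since also $\ell\in S$, the tile contains only 1s. There are at most $M\binom Ld dL\le ML^{d+1}=nM$ such tiles.

A 1 in row $(x,\ell)$ and column $(j,S)$ has either $x\notin A_j\cup B_j$, or $x\in A_j$ and $\ell\in S$. It is covered in both cases. The number of tiles is at most $2nM\le nL$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:corner}]
Consider a witness on which $Z$ and $D$ agree. Some tile $I\times J$ contains $(p,q)$. Since $Z_{p'q}=Z_{pq'}=0$, we have $p'\notin I$ and $q'\notin J$. Hence $I$ has an end between $p$ and $p'$, possibly $p$ itself, and similarly $J$ has an end between $q$ and $q'$. So the witness contains a corner of the tile. As the witnesses are disjoint, at most $4s$ of them contain a corner, and at most $\|D-Z\|_F^2$ contain an error.
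\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:no}]
If a subset of $P$ has no conflict, then each of its $d^2$ projections is independent in $G$. Such a subset therefore has at most $\alpha(G)^{d^2}\le L$ elements.

Fix the two orders. For each $\ell\in[L]$, list the rows in $P\times\{\ell\}$ in the order in which they appear. Cut the list into $g=\lfloor L^d/(L+1)\rfloor$ batches of $L+1$ successive rows, discarding the remainder. The \emph{span} of a batch is the smallest interval of the full row order that contains it. For a fixed $\ell$, the spans are disjoint.

Each batch contains rows $(x,\ell)$ and $(x',\ell)$ with $x\in A_j$ and $x'\in B_j$ for some $j$. Mark the batch with one such $j$. Let $j(\ell)$ be a most frequent mark among the batches of $\ell$; it occurs at least $g/M$ times. Now let $j$ be a most frequent value of $j(\ell)$, and define $\Lambda=\{\ell:j(\ell)=j\}$. Then $|\Lambda|\ge L/M$.

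List the columns $(j,S)$ with $S\subseteq\Lambda$ in the order in which they appear. Pair the first with the second, the third with the fourth, and so on. This gives $\lfloor\frac12\binom{|\Lambda|}d\rfloor$ pairs, whose spans in the full column order are disjoint.

Consider a pair $(j,S)$, $(j,S')$. The two sets are distinct and of equal size, so we can choose one $\ell\in S\setminus S'$. Since $\ell\in\Lambda$, at least $g/M$ batches of $\ell$ are marked with $j$. In each of them we have $x\in A_j$ and $x'\in B_j$, and Eq.~\eqref{eq:D} gives
\[
D_{(x,\ell),(j,S)}=1,\qquad D_{(x',\ell),(j,S)}=0,\qquad D_{(x,\ell),(j,S')}=0.
\]
Thus the product of the span of the batch and the span of the pair is a witness. Witnesses from the same pair have disjoint rows, and witnesses from different pairs have disjoint columns.

It remains to count them. We have $L/M=N^{d-1}/d^2\to\infty$ and $(L/M)^d=L^{d-1}/d^{2d}$. With constants depending only on $d$, the number of witnesses is at least
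\[
\left\lfloor\frac12\binom{|\Lambda|}d\right\rfloor\frac gM
=\Omega\!\left(L^{d-1}\cdot\frac{L^{d-1}}N\right)
=\Omega\!\left(N^{d-1}L^{2d-3}\right).
\]
For large $N$ this exceeds $33L^{2d-3}=33n^{2-5/(d+1)}\ge33n^{2-\varepsilon}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We reduce from Theorem~\ref{thm:fkz}. Since $d$ is fixed, $D$ is built in polynomial time. If $\chi(G)\le N^{1/d}$, then Lemma~\ref{lem:yes} gives case (a) with the given column order, because $L\le n^\varepsilon$.

If $\alpha(G)\le N^{1/d}$, then Lemmata~\ref{lem:corner} and~\ref{lem:no} show that, under any orders,
\begin{equation}
\label{eq:no}
\|D-Z\|_F^2>n^{2-\varepsilon}\quad\text{for every union $Z$ of at most $8n^{2-\varepsilon}$ tiles.}
\end{equation}
A cyclic tile is a union of at most four tiles, so we are in case (b).

Finally, for any $G$, the 1s in the columns $(j,S)$ with a fixed $j$ are covered by $L+1$ all-ones submatrices. One consists of the rows $(x,\ell)$ with $x\notin A_j\cup B_j$ and all these columns. The others are $(A_j\times\{\ell\})\times\{(j,S):\ell\in S\}$ for $\ell\in[L]$. This is an explicit exact factorization of size $M(L+1)\le L^2\le n^\varepsilon$.
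\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Apply Theorem~\ref{thm:main} with $\eta=\varepsilon/3$ in place of $\varepsilon$. The ordered rank is at most $n^{1+\eta}$ in case (a) and greater than $n^{2-\eta}$ in case (b). This proves the first claim.

Let $k=\lfloor n^{1+\eta}\rfloor$ and $b=k^{\lceil1/\varepsilon\rceil}$. Form $D'$ by taking $b$ copies of every row and every column of $D$. It has $n'=bn$ rows and columns, and $k\le(n')^\varepsilon$. In case (a), keeping the copies together shows that $D'$ has ordered rank at most $k$.

In case (b), consider a cyclic factorization of $D'$ with error $e$ and size at most $k^{2-\varepsilon}\le n^{2-\eta}$. Keep one copy of each row and each column, chosen uniformly and independently. This gives a cyclic factorization of $D$ with expected error $e/b^2$. Hence $e>b^2n^{2-\eta}\ge(n')^2/k^\varepsilon$, where we used $k\ge n$. Running the supposed algorithm within its time bound and checking its output would therefore distinguish the two cases.
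\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:easy}]
Assume $k\ge1$, and close the row order of the exact factorization into a circle. The boundaries of its $k$ row intervals cut the circle into at most $2k$ arcs, and rows in the same arc are equal. So the number $n_0$ of distinct rows is at most $\min(n,2k)$. Similarly, the number $m_0$ of distinct columns is at most $\min(m,2k)$.

Use radix sort to make equal rows consecutive and equal columns consecutive. Each class of equal rows now has at most $\lceil m_0/2\rceil\le k$ maximal runs of 1s, and each run gives a tile. This is a cover with at most $kn_0$ tiles. Exchanging rows and columns gives a cover with at most $km_0$ tiles. We return the smaller one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Construct the $n\times n$ matrix $D$ of Section~\ref{sec:red} with $\varepsilon/2$ in place of $\varepsilon$, and let
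\[
D'=\begin{pmatrix}0&D\\D^T&0\end{pmatrix}.
\]
If $(X,Y)$ is an exact unimodal factorization of $D$, then $([X,0],[0,Y])$ is an exact symmetric factorization of $D'$. Concatenating the two orders shows that it is unimodal. This gives case (a) when $\chi(G)$ is small.

Assume that $\alpha(G)$ is small. A symmetric cyclic factorization of size $s$ represents a union of at most $8s$ tiles, and so does its restriction to the block $D$. For large $n$, the bound $s\le(2n)^{2-\varepsilon}$ implies $s\le n^{2-\varepsilon/2}$. By Eq.~\eqref{eq:no}, the error on that block then exceeds $n^{2-\varepsilon/2}\ge(2n)^{2-\varepsilon}$. This gives case (b).

For the upper bound, a symmetric cyclic factorization of size $k$ is a cyclic factorization of size $2k$. Apply the proof of Proposition~\ref{prop:easy}, using the same order for rows and columns. By symmetry the transpose of each tile also contains only 1s, so the result is an exact symmetric factorization.
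\end{proof}

\subsection{A constant fraction of errors}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Let $G=(V,E)$ be a cubic graph with $n$ vertices. For $u\ne v$, let $\dist(u,v)$ be $1$ if $uv\in E$ and $2$ otherwise. Karpinski and Schmied~\cite[Theorem~2 of the arXiv version]{ks} proved that it is $\NP$-hard to approximate the shortest traveling salesman tour in such instances within any factor below $1141/1140$. Set $p=2^{-16}$ and $c=p^2/4$. We may assume that $n$ is large, and in particular that $n\ge p^{-2}$.

We first construct a matrix $D$, with rows $V$ and columns $[n]$, that has two properties.
\begin{enumerate}
\item[(i)] For $u\ne v$, the number of columns $y$ with $D_{uy}=0$ and $D_{vy}=1$ is within $16p^2n$ of $(1+\dist(u,v))pn$.
\item[(ii)] For $y\ne y'$, at most $10p^2n$ rows $u$ have $D_{uy}=D_{uy'}=1$.
\end{enumerate}
Take $36$-wise independent bits $z(e,y)$, for $e\in E$ and $y\in[n]$, each equal to $1$ with probability $p$. Let $D_{uy}=\bigvee_{e\ni u}z(e,y)$. Exactly $g=1+\dist(u,v)$ edges contain $v$ but not $u$. So the event in (i) has probability between $gp(1-p)^5\ge gp-15p^2$ and $gp$. The event in (ii) has probability at most $9p^2$. It is thus enough that each of the $O(n^2)$ counts is within $p^2n$ of its mean.

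Each count is a sum of $n$ indicators. An indicator depends on at most six bits and shares bits with at most three others. Expand the sixth central moment. Each term involves at most $36$ bits, so it vanishes if one of its six factors shares no bit with the other five. In the remaining terms the factors form at most three connected clusters, and there are $O(n^3)$ such terms. By Markov's inequality, a count deviates by more than $p^2n$ with probability $O(n^{-3})$. Hence some outcome satisfies (i) and (ii).

The bits can be generated by evaluating a random polynomial of degree less than $36$ at distinct points of a field of characteristic two and size $\Theta(n^2)$, and testing whether $16$ fixed coordinates of the value are zero. This sample space has polynomial size, so we can find $D$ by trying every outcome.

Consider a row order $u_1,\dots,u_n$ of length $\lambda=\sum_{i\ge2}\dist(u_{i-1},u_i)$, and write $F(\lambda)=(n-1+\lambda)pn$. By (i), the number of 1s that lie directly below a 0 is within $16p^2n^2$ of $F(\lambda)$. Let $\lambda^*$ be the least length of an order. Using that order and one tile for each vertical run of 1s, we see that the ordered rank is at most
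\[
k=\lfloor F(\lambda^*)+17p^2n^2\rfloor\le n^2.
\]
Here the extra $p^2n^2\ge n$ accounts for runs that start in the first row.

Suppose that the algorithm in the statement exists. On input $(D,k)$, it returns orders and a union $Z$ of at most $(1+c)k$ cyclic tiles, with error at most $cn^2$. Let $\lambda$ be the length of its row order. Call a position outside the first row and first column a \emph{tip} of a matrix if it holds a 1, with a 0 directly above it and a 0 directly to its left. By (i) and (ii), the number of tips of $D$ is at least
\[
F(\lambda)-16p^2n^2-n-10p^2n^2\ge F(\lambda)-27p^2n^2.
\]
If a cyclic tile $I\times J$ of $Z$ contains a tip $(i,j)$ of $Z$, then $i-1\notin I$ and $j-1\notin J$. So each tile contains at most one tip of $Z$. Changing one entry affects the status of at most three positions. Consequently,
\[
F(\lambda)-27p^2n^2\le(1+c)k+3cn^2\le F(\lambda^*)+18p^2n^2,
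\]
that is, $\lambda\le\lambda^*+45pn$.

The shortest tour has length at least $\max(n,\lambda^*+1)$. Closing the row order gives a tour of length at most $\lambda+2$, which is within a factor $1+46p<1141/1140$ of the optimum. We do not know $k$, but we can try all $k\le n^2$, stop each run at the time bound, and keep the best tour. This implies $\Poly=\NP$.
\end{proof}

\subsection{The algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:sort}]
Fix $i\in[t]$. After sorting, the prefixes of length $i$ cut the rows into at most $\rho2^i$ intervals. The prefixes of length $t+1-i$ cut the columns into at most $\rho2^{t+1-i}$ intervals. On each of the resulting tiles, $S_i$ and $T_{t+1-i}$ are constant. Keep the tile if $D$ has only 1s on $S_i\times T_{t+1-i}$, and take the union over $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Choose orders in which $D$ is a union of at most $4k$ tiles, and number the rows $0,\dots,n-1$. For $0\le i\le t$, the \emph{group} of a row $x$ at level $i$ is the interval
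\[
R_i(x)=\{x':\lfloor2^ix'/n\rfloor=\lfloor2^ix/n\rfloor\}.
\]
Each group splits into at most two groups at the next level. A group has at most $\lceil n/2^i\rceil$ rows. In particular, it has at most $2n/2^i$ rows if $i=0$ or if it is not a singleton. Define the column groups $C_i(y)$ in the same way. For $i\in[t]$, a \emph{cell of type $i$} is a set $R_i(x)\times C_{t+1-i}(y)$. The cells of each type partition the matrix.

We claim that at most $\theta nm$ of the 1s lie in no all-ones cell. Let $(x,y)$ be such an entry, and let $I\times J$ be a tile containing it. Let $i\le t$ be the largest level for which $i=0$ or $R_i(x)\not\subseteq I$. If $i<t$, then $R_{i+1}(x)\subseteq I$. This forces $C_{t-i}(y)\not\subseteq J$, as otherwise the cell of type $i+1$ would lie in the tile.

Thus $R_i(x)$ is at level $0$, or it meets both $I$ and its complement. In either case it contains an end of $I$ and has at most $2n/2^i$ rows. In the same way, $C_{t-i}(y)$ contains an end of $J$ and has at most $2m/2^{t-i}$ columns. So the box $R_i(x)\times C_{t-i}(y)$ contains a corner and has at most $4nm/2^t$ entries. The box is determined by the corner and by $i$, and there are at most $16k$ corners. All these boxes together have at most $64k(t+1)nm/2^t\le\theta nm$ entries, which proves the claim.

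Now give each group at each level an $r$-tuple of its own elements, all drawn uniformly and independently. Let $a^*(x)$ consist of the tuples of $R_1(x),\dots,R_t(x)$, and define $b^*(y)$ similarly. Different groups at one level are disjoint, so they get different tuples. A prefix therefore determines its group, and both labelings are binary.

Call a cell \emph{accepted} if $D$ has only 1s on the product of the tuples of its two groups. Then $h(a^*(x),b^*(y))=1$ exactly when $(x,y)$ lies in an accepted cell. All-ones cells are always accepted, so at most $\theta nm$ of the 1s are missed. Pairing the two tuples of a cell coordinate by coordinate gives $r$ independent uniform entries of the cell. So a cell with a fraction $\varphi$ of 0s is accepted with probability at most $(1-\varphi)^r$. Since $\varphi(1-\varphi)^r\le1/r$, the expected number of 0s in accepted cells is at most $tnm/r\le\theta nm$. Some choice of tuples therefore has $\err(a^*,b^*)\le2\theta$.
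\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
For $W\subseteq\Sigma^t$, define
\[
f(W)=\frac1{|U|}\sum_{u\in U}\max_{w\in W}\,(1-c(u,w)),\qquad f(\emptyset)=0.
\]
This function is monotone and submodular. Write $f_W(Q)=f(W\cup Q)-f(W)$.

We define a procedure $\textsc{Grow}(v,W)$, where $v$ is a word of length $t-s$. If $s=0$, it returns $\{v\}$. Otherwise, it calls $\textsc{Grow}(vz,W)$ for every letter $z$, and lets $Q_1$ be the result with the largest $f_W$. It then calls $\textsc{Grow}(vz,W\cup Q_1)$ for every $z$, and lets $Q_2$ be the result with the largest $f_{W\cup Q_1}$. It returns $Q=Q_1\cup Q_2$. By induction, $Q$ has at most $2^i$ prefixes of length $|v|+i$.

Let $Q^*$ be any set of words that begin with $v$ and are used by one binary labeling. We show by induction on $s$ that
\begin{equation}
\label{eq:greedy}
(s+1)f_W(Q)\ge f_W(Q^*).
\end{equation}
This is clear for $s=0$. For $s>0$, split $Q^*$ into two possibly empty sets $Q_1^*$ and $Q_2^*$ according to the letter after $v$. The induction hypothesis and submodularity give
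\[
sf_W(Q_1)\ge f_W(Q_1^*)\ge f_{W\cup Q}(Q_1^*),\qquad
sf_{W\cup Q_1}(Q_2)\ge f_{W\cup Q_1}(Q_2^*)\ge f_{W\cup Q}(Q_2^*).
\]
Adding these, we get $sf_W(Q)\ge f_{W\cup Q}(Q^*)\ge f_W(Q^*)-f_W(Q)$, which is Eq.~\eqref{eq:greedy}.

\textsc{Select} starts from $W=\emptyset$ and performs $\rho$ rounds. Each round calls \textsc{Grow} with the empty word and the current $W$, and adds the result to $W$. In the end each $u$ receives its cheapest word in $W$. This labeling has width $\rho$ and cost $1-f(W)$.

Let $W^*$ be the set of words of the best binary labeling, whose cost is at least $1-f(W^*)$. By Eq.~\eqref{eq:greedy}, each round increases $f(W)$ by at least $(f(W^*)-f(W))/(t+1)$. After $\rho$ rounds we have $f(W^*)-f(W)\le e^{-\rho/(t+1)}\le\theta$. Each round makes $O((2|\Sigma|)^t)$ calls, which gives the running time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Take $a^*$ and $b^*$ from Lemma~\ref{lem:exist}. Let $c(x,\sigma)$ be the fraction of columns $y$ with $h(\sigma,b^*(y))\ne D_{xy}$. The cost of a row labeling $a$ under $c$ is $\err(a,b^*)$.

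Draw $y_1,\dots,y_q$ uniformly and independently, and set $\tau_i=b^*(y_i)$. By Hoeffding's inequality, $|c_1(x,\sigma)-c(x,\sigma)|>\theta$ has probability at most $2e^{-2q\theta^2}\le1/(2n^{rt+1})$. There are $n^{rt+1}$ pairs $(x,\sigma)$, so in some iteration of the algorithm $c_1$ is within $\theta$ of $c$ everywhere. In that iteration, two applications of Lemma~\ref{lem:select} give
\[
\err(a,b^*)\le\err(a^*,b^*)+3\theta\le5\theta
\qquad\text{and}\qquad
\err(a,b)\le\err(a,b^*)+\theta\le\delta.
\]

By the choice of $t$, we have $t=O(\log(k/\delta))$ and $2^t=O(kt/\delta)$. Lemma~\ref{lem:sort} bounds the size of the output by
\[
t\rho^22^{t+1}=O\bigl(k\delta^{-1}t^4\log^2(1/\delta)\bigr)=O\bigl(k\delta^{-1}\log^6(k/\delta)\bigr).
\]
There are $m^{(rt+1)q}$ iterations, each taking time polynomial in $(2nm)^{rt}$, $q$, and $\rho$. We have $rt=O(t^2/\delta)$ and $q=O(t^2\delta^{-3}\log(2n))$. The logarithm of the running time is therefore $O(\delta^{-4}t^4\log(2n)\log(2m))$, and $t=O(\log(nm/\delta))$ because $k\le nm$.
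\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
Fix $0<\beta<1-2\varepsilon$, and run Algorithm~\ref{alg:main} with $k=\lfloor n^{1+\varepsilon}\rfloor$ and $\delta=n^{-\beta}$. In case (a), for large $n$, the output has size $O(n^{1+\varepsilon+\beta}\log^6n)\le n^{2-\varepsilon}$ and error at most $n^{2-\beta}$. In the modified case (b), no such factorization exists for large $n$. So we can distinguish the cases in time $\exp(O(n^{5\beta}))$. A polynomial-time reduction has $n\le N^{O(1)}$, with an exponent independent of $\beta$. Choosing $\beta$ small enough proves the claim.
\end{proof}

\end{document}
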